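\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\biboptions{authoryear}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathcal{OPT}}

\begin{document}

\begin{frontmatter}

\title{An Approximation Scheme for Maximizing the Throughput of Moldable Tasks with a Common Deadline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how to select moldable tasks and schedule them on $m$ identical processors so as to maximize the value finished by a common deadline. Earlier guarantees for moldable tasks need a special speedup model and a small parallelism bound. For every fixed $\epsilon>0$, we give a $(1-\epsilon)$-approximation algorithm for arbitrary values and arbitrary execution times. It uses no extra time and no extra processors. Its running time is polynomial in $m$ and the input length, so it is a polynomial time approximation scheme when execution times are given as tables. We also show that the dependence on $m$ cannot be reduced to a polynomial in $\log m$: even for four monotonic tasks, a deterministic algorithm must inspect $\Omega(\sqrt m)$ execution times to achieve a ratio above $3/4$.
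\end{abstract}

\end{frontmatter}

\section{Introduction}

A parallel task is moldable if the scheduler chooses its number of processors, which then stays fixed until the task ends. When a system cannot finish all its tasks in time, three decisions have to be made together: which tasks to accept, how many processors to give each of them, and when to run them. This paper shows that they can be made almost optimally in polynomial time, whatever the speedups are, when the tasks share a deadline and their execution times are given as tables.

\subsection{General Problem Description}

There are $n$ independent tasks $T_1,\dots,T_n$, $m\ge2$ identical processors and a deadline $\tau$. Task $T_j$ has a value $v_j$. On $p\in\{1,\dots,m\}$ processors, it has execution time $t_{j,p}$ and workload $D_{j,p}=p\,t_{j,p}$. All data are positive rationals written in binary, except that $t_{j,p}=\infty$ marks a forbidden $p$. Let $\gamma(j,\tau)$ be the least $p$ with $t_{j,p}\le\tau$. Tasks without such a $p$ are removed.

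A schedule gives each accepted task an \emph{allotment} $p_j$ and a half-open interval $I_j\subseteq[0,\tau)$ of length $t_{j,p_j}$. The \emph{load} of a set of tasks at time $t$ is the total allotment of its members running at $t$. The load of the accepted tasks must never exceed $m$. The processors of a task need not be adjacent, so each task can take any idle processors when it starts. The \emph{throughput} is the total value of the accepted tasks, and $\OPT$ is its maximum. A $\rho$-approximation algorithm always achieves throughput at least $\rho\,\OPT$.

Unless stated otherwise, the input lists all $nm$ execution times. In the \emph{oracle setting}, $m$ is written in binary and the algorithm queries the numbers $t_{j,p}$ that it needs.

\subsection{Speedup Models, and Motivation}

A task is \emph{rigid} if only one allotment is permitted. It is \emph{monotonic} if $t_{j,p}$ is non-increasing and $D_{j,p}$ is non-decreasing in $p$. \citet{WL} introduced throughput maximization for moldable tasks and studied it for \emph{$(\delta_j,k_j)$-monotonic} tasks. Such a task has constant workload up to $\delta_j$ processors. Between $\delta_j$ and its parallelism bound $k_j$, the workload strictly increases and the execution time strictly decreases. We regard it as monotonic by setting $t_{j,p}=t_{j,k_j}$ for $p>k_j$.

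Let $\delta=\min_j\delta_j\ge5$, $k=\max_jk_j$ and $u=\lceil\sqrt\delta\rceil-1$. In time $\mathcal O(n^2\log m)$, the algorithm of Wu and Loiseau achieves the ratio
\begin{equation}\label{eq:WL}
\frac{u+1}{u+2}\Bigl(1-\frac km\Bigr).
\end{equation}
The first factor is close to one only if every task has a long range of linear speedup. The second is close to one only if every task is confined to a small part of the system. We ask whether either loss is inherent, and whether a speedup model is needed at all.

\begin{table}[t]
\centering\small
\caption{Throughput Maximization with a Common Deadline}\label{tab:results}
\begin{tabular}{|l|c|p{4.7cm}|}
\hline
 & Ratio & Remarks\\ \hline
\citet{JZ} & $1/2-\epsilon$ & Rigid, adjacent processors\\ \hline
\citet{Lpack} & $9/17-\epsilon$ & Rigid, adjacent processors\\ \hline
\citet{KKW} & $7/13-\epsilon$ & Rigid, adjacent processors\\ \hline
\citet{DBP} & $1-\epsilon$ & Rigid, bounded ratios of value to workload\\ \hline
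\citet{WL} & \eqref{eq:WL} & $(\delta_j,k_j)$-monotonic\\ \hline
This paper & $1-\epsilon$ & Any speedups and values, time polynomial in $m$\\ \hline
\end{tabular}
\end{table}

The obstacle is that both $\tau$ and $m$ are hard limits. A valuable task may need all the time or all the processors, so neither dimension can simply be rounded. Table~\ref{tab:results} lists the closest results. To our knowledge, no approximation scheme for general values was known for monotonic tasks or for rigid tasks, even with a running time polynomial in $m$.

\subsection{Algorithmic Results}

Let $|I|$ be the input length. \emph{The main result} is a deterministic $(1-\epsilon)$-approximation algorithm for arbitrary execution times and values, with a complexity of
\[
m^{\mathcal O_\epsilon(1)}\,|I|^{\mathcal O(1)}
\]
(Theorem~\ref{thm:main}). It is thus a polynomial time approximation scheme (PTAS) for inputs given as tables. It extends to any fixed number of distinct release times and deadlines (Theorem~\ref{thm:windows}). A fully polynomial scheme is impossible unless $\mathrm P=\mathrm{NP}$, since with unit values and $m=2$ it would decide \textsc{Partition}. Our exponent of $m$ is doubly exponential in $1/\epsilon$, so the algorithm is not meant for practical use.

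\emph{The other results} concern running times polynomial in $\log m$. For monotonic tasks in the oracle setting, let $\kappa=\max_j\gamma(j,\tau)$, which is at most $k$. We achieve the ratio $(1-\epsilon)(1-\frac{\kappa-1}{m})$ in such a running time, which removes the first factor of \eqref{eq:WL}. The second factor cannot be removed. For each integer $r\ge4$, on monotonic instances with $\kappa\le m/r+1$, the ratio $1-1/r-\epsilon$ is attainable, but a deterministic algorithm needs $\Omega(\sqrt{m/r})$ queries to exceed $1-1/r$ (Theorem~\ref{thm:oracle}). Without monotonicity and with $m$ in binary, the ratio $7/8+\epsilon$ is NP-hard even if each task has only three permitted allotments (Theorem~\ref{thm:apx}).

Section~\ref{sec:related} reviews related work and Section~\ref{sec:overview} outlines the ideas. Section~\ref{sec:structure} shows that a structured near-optimal schedule exists, and Section~\ref{sec:algorithm} computes one. Section~\ref{sec:logm} studies the dependence on $m$, and Section~\ref{sec:conclusion} concludes.

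\section{Related Work}\label{sec:related}

\subsection{Makespan Minimization}

For monotonic tasks, \citet{MRT} give a $(\frac32+\epsilon)$-approximation algorithm. With a similar running time, \citet{JO} and \citet{EJO} lower the ratio to about $1.46$ and $1.44$. \citet{JT} give a PTAS when $m$ is polynomial in $n$. \citet{JL} extend it to monotonic tasks in the oracle setting, in time polynomial in $n$ and $\log m$. These schemes lengthen the schedule by a factor $1+\epsilon$, which a deadline forbids. Theorem~\ref{thm:oracle} shows that the result of Jansen and Land has no counterpart for throughput.

\subsection{Throughput Maximization}

For sequential tasks, our problem is the multiple knapsack problem with identical bins, which has a PTAS \citep[see][]{CK}. For rigid tasks on adjacent processors, it is the geometric knapsack problem. Besides the ratios in Table~\ref{tab:results}, that problem has a quasi-polynomial time scheme for quasi-polynomially bounded integer sizes \citep{AW}. These guarantees are relative to the best packing of rectangles, which can be worse than the best schedule.

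For rigid tasks without adjacency, the problem is called demand knapsack. \citet{DBP} give an approximation scheme for a variant with bounded ratios of value to workload. Theorem~\ref{thm:main} removes this restriction when $m$ is polynomially bounded. Tasks whose allotment may change during execution are treated by \citet{Jain}.

\section{Overview of the Approaches}\label{sec:overview}

As is usual in rectangle packing \citep[see][]{Lpack}, we reserve processors and time for \emph{containers}, each of which acts as a one-dimensional knapsack. Long tasks on few processors and short tasks on almost all processors can interlock along a staircase with about $\log m$ steps. We therefore use $\mathcal O_\epsilon(\log m)$ containers. A polynomial algorithm can then guess only a constant number of bits per container on average. The two dimensions of the containers are handled in different ways.

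\emph{Processors.} We discard a few tasks to create slack, an idea also used by \citet{GMWZ} and \citet{Lpack}. Here the tasks are chosen by the greedy load balancing rule of \citet{Graham}, which gives slack at all scales at once. The slack lets us arrange the long tasks in a constant number of \emph{pyramids}. These are nested sequences of containers whose processor counts use disjoint blocks of binary digits. All processor counts in a pyramid are thus described by $\mathcal O(\log m)$ bits.

\emph{Time.} The lengths of the containers are neither rounded nor guessed. We guess the value that a container should earn and compute the least length that earns it. This is the indirect guessing idea of \citet{HW}; see also \citet{Spirals}. The guesses have a small sum and are therefore few, as in \citet{CK}.

For moldable tasks this idea alone fails, because containers of very different shapes can all count on the same task. We repeat the process for a constant number of rounds and lower the weight of a task whenever it is requested. The weights resemble auction prices \citep{DGS,DNO}, and our analysis is a quadratic drift argument of the kind used for queues \citep{Neely}. For correct guesses, no length ever exceeds its length in the structured schedule, and the average of the rounds is a near-optimal fractional assignment. We round it by the method of \citet{ST}.

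\section{A Structured Near-Optimal Schedule}\label{sec:structure}

Let $K\ge64$ be a power of two and let $\Lambda=K^2(K^3+1)^{K^2}$. A quantity is \emph{bounded} if it is at most a computable function of $K$. Logarithms have base two. We identify a task with its index and write $v(\mathcal S)$ for the total value of a set $\mathcal S$.

\subsection{Containers and Layouts}

A container has a positive integer \emph{width} $P$, a \emph{length} $\ell$, and one of four types. The type determines which allotments $p$ of a task $T_j$ are admissible and what size they have:
\begin{center}
\begin{tabular}{|l|l|c|}
\hline
Type & Admissible if & Size\\ \hline
single & $p\le P$ and $t_{j,p}\le\ell$ & $1$\\
parallel & $p\le P/K$ and $t_{j,p}\le\ell$ & $p/P$\\
serial & $p\le P$ and $t_{j,p}\le\ell/K$ & $t_{j,p}/\ell$\\
area & $p\le P/K$ and $t_{j,p}\le\ell/K$ & $D_{j,p}/(P\ell)$\\ \hline
\end{tabular}
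\end{center}
For a container $c$ of given type and width, let $a_{jc}(\ell)$ be the least size of an admissible allotment of $T_j$, or $\infty$ if there is none. It is non-increasing in $\ell$. Unless $c$ is single, a finite size is at most $1/K$. A container \emph{holds} a set of tasks if their sizes sum to at most one.

\begin{lemma}\label{lem:run}
Within its width and length, a single container can execute any one task of finite size. A container of another type can execute any set of total size at most $1-2/K$.
\end{lemma}
\begin{proof}
Only area containers need an argument. Start a waiting task whenever at least $P/K$ processors are idle. Until the last start, more than $(1-1/K)P$ processors are busy. The last start is thus no later than $\frac{1-2/K}{1-1/K}\ell\le(1-1/K)\ell$, and all tasks end by time $\ell$.
\end{proof}

A container $c$ of width $P_c$ is \emph{placed} by giving it a half-open interval $I_c$ of its length. It then contributes load $P_c$ on $I_c$.

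\begin{definition}\label{def:layout}
A \emph{pyramid} is a sequence of placed containers with $I_{c_1}\supseteq I_{c_2}\supseteq\cdots$ such that, for consecutive members, some power of two exceeds $P_{c_i}$ and divides $P_{c_{i+1}}$.

A \emph{$C$-layout} is a set of containers of positive length, placed in $[0,\tau)$ with load at most $m$. It consists of at most $C$ pyramids and at most $C\log m$ further containers, called \emph{fillers}. The fillers have pairwise disjoint intervals. The width of a filler is $m$ minus the maximum load of the pyramids on its interval.
\end{definition}

One container alone is a pyramid. The goal of this section is the following statement.

\begin{proposition}\label{prop:structure}
For some bounded $C$, every instance has a $C$-layout whose containers hold disjoint sets of tasks of total value at least $(1-36/K)\OPT$.
\end{proposition}

Fix an optimal schedule. In the rest of this section, we consider only its tasks. Each keeps its allotment $p_j$, and $I_j$ denotes its interval.

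\subsection{Task Classification}\label{sec:classification}

Let $X\subseteq[0,\tau]$ be a finite set containing $0$ and $\tau$, and let $M=K|X|$. A task \emph{meets} $X$ if $I_j\cap X\ne\emptyset$. It is \emph{aligned} with $X$ if both endpoints of $I_j$ are in $X$. It is \emph{long} if it meets $X$ and either is aligned or has value at most $\OPT/M^2$.

We first simplify the capacity left by the long tasks. A \emph{ramp} is a half-open interval with a monotone, non-negative, integer step function $g$ on it such that $\max g\le2\min g$.

\begin{lemma}\label{lem:ramps}
Let $F$ be the load of the long tasks. We can discard long tasks of value at most $8\,\OPT/K$ and partition $[0,\tau)$ into at most $2|X|M(M^2+1)$ ramps such that
\begin{equation}\label{eq:sandwich}
m-F\le g\le m-F',
\end{equation}
where $F'$ is the load of the remaining long tasks.
\end{lemma}
\begin{proof}
We use the following observation for $\alpha\in\{1/M,1/M^2\}$. Every set of unaligned long tasks has a subset with at least an $\alpha$ fraction of its total allotment and with value at most $2\alpha\OPT$. Indeed, take tasks in non-decreasing order of $v_j/p_j$ until the fraction is reached. Those before the last have value at most $\alpha\OPT$, and the last has value at most $\OPT/M^2$.

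Let $a<b$ be consecutive points of $X$. On $[a,b)$, write $F=F_0+F_1+F_2$. Here $F_0$ is the load of the aligned tasks and is constant. Next, $F_1$ is the load of the unaligned long tasks that run at time $a$, and is non-increasing. The other long tasks that run in $[a,b)$ start after $a$ and meet $X$, so they still run at time $b$. Their load $F_2$ is non-decreasing.

Choose $z$ such that $F_1\ge F_2$ on $[a,z)$ and $F_1<F_2$ on $[z,b)$. We treat $[a,z)$. The other part, if non-empty, is symmetric under reversing time and exchanging $F_1$ and $F_2$.

Let $\phi$ be the minimum of $F_1$ on $[a,z)$, so that $F_2\le\phi$ there. The tasks counted in $F_1$ that run throughout $[a,z)$ have total allotment $\phi$. By the observation, we discard some of them with allotment at least $\phi/M$. Split $[a,z)$ into at most $M$ intervals on each of which $F_2$ varies by at most $\phi/M$. On such an interval $J$, set
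\[
g=m-F_0-F_1-\min\nolimits_JF_2 .
\]
Then $g$ is non-decreasing and $m-F\le g\le m-F+\phi/M$.

Let $G=\max_Jg$. The part of $J$ where $g\ge G/2$ is a ramp satisfying \eqref{eq:sandwich}. Suppose that the rest $Y$ of $J$ is non-empty. The tasks counted in $F_1$ that run throughout $Y$ but not throughout $J$ have total allotment $G-\max_Yg>G/2$. None of them runs throughout $[a,z)$. Discard some of them with allotment at least $G/(2M^2)$. Split $Y$ into at most $M^2$ intervals on each of which $g$ varies by at most $G/(2M^2)$, and replace $g$ on each by its maximum. These intervals are ramps, and on them
\[
m-F\le g\le m-F+\frac{\phi}{M}+\frac{G}{2M^2}\le m-F'.
\]

The value discarded for $[a,z)$ is at most $(2/M+M\cdot2/M^2)\OPT=4\,\OPT/M$. There are at most $2|X|$ such parts, which gives both bounds.
\end{proof}

Let $X'$ consist of $X$, the endpoints of all tasks of value above $\OPT/M^2$, and the points that divide each ramp into $K^2\Lambda$ equal parts, including its ends. There are fewer than $M^2$ such tasks, so $|X'|=\mathcal O(K^5\Lambda|X|^4)$. A task is \emph{short} if it does not meet $X'$. It is \emph{medium} if it is neither long nor short.

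\begin{lemma}\label{lem:medium}
There is a set $X$ of bounded size for which the medium tasks have value at most $2\,\OPT/K$.
\end{lemma}
\begin{proof}
Let $X_0=\{0,\tau\}$ and $X_{i+1}=X_i'$ for $0\le i<K$. These sets are nested and have bounded size. A task that is medium for $X_i$ either meets $X_{i+1}$ but not $X_i$, or is aligned with $X_{i+1}$ but not with $X_i$. For a given task, each case occurs for at most one $i$. Averaging over $i$ proves the lemma.
\end{proof}

We fix this $X$ from now on.

\subsection{Long Tasks}

\begin{proposition}\label{prop:long}
Let $\mathcal G$ be a set of tasks that all run at some time $t_0$. After discarding value at most $2v(\mathcal G)/K$, the remaining tasks are held by the containers of a bounded number of pyramids. At every time, the total load of these pyramids is at most that of $\mathcal G$.
\end{proposition}
\begin{proof}
\emph{Step 1: creating slack.} The \emph{start order} lists $\mathcal G$ by non-decreasing start time, and the \emph{end order} lists it by non-increasing end time. The tasks running at time $t$ form a prefix of the start order if $t\le t_0$, and a prefix of the end order if $t>t_0$.

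Go through the start order and give each task the one of $K$ colors whose total allotment is currently least. Let $\lambda_j$ be this total just before $T_j$ is added. Construct a second coloring and numbers $\mu_j$ in the same way from the end order. Put $\rho_j=\min\{\lambda_j,\mu_j\}$. Discard the least valuable color class of each coloring.

Let $\sigma(t)$ be the least load of one of the $K$ color classes at time $t$, before discarding. Here we use the first coloring for $t\le t_0$ and the second for $t>t_0$. The discarded tasks have load at least $\sigma(t)$. By the prefix property, $\sigma(t)\ge\rho_j$ for all $t\in I_j$.

For an integer $e$, let $Z_e=\{t:\sigma(t)\ge2^e\}$. These sets shrink as $e$ grows. The function $\sigma$ is non-decreasing up to $t_0$ and non-increasing after $t_0$. Hence the union of $Z_e$ with a half-open interval containing $t_0$ is again a half-open interval.

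For every $x>0$, we have
\begin{equation}\label{eq:tasks}
\sum_{j:\,\rho_j<x}\min\{p_j,x\}\le4Kx.
\end{equation}
To see this, consider the tasks with $\lambda_j<x$ in one class of the first coloring. All but the last have total allotment below $x$, so together they contribute at most $2x$. The same holds for $\mu_j$ in each class of the second coloring.

\emph{Step 2: forming containers.} At most $2K$ tasks have $\rho_j=0$. Each of them that remains gets a single container of width $p_j$ on $I_j$, which is a pyramid. We set these aside. Every other remaining task has the \emph{level} $e=\lfloor\log\rho_j\rfloor\ge0$ and satisfies $I_j\subseteq Z_e$.

Let $N=2^{18}K^3$ and $\nu=\log N$. A task of level $e$ is \emph{heavy} if $p_j>2^e/N$, and \emph{light} otherwise. By \eqref{eq:tasks} with $x=2^{e+1}$, level $e$ has at most $8KN$ heavy tasks, and its light tasks have total allotment at most $8K2^e$.

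Each heavy task gets a single container on $I_j$. Its width is $p_j$ rounded up to a multiple of $2^e/N^2$. If $2^e<N^2$, this leaves $p_j$ unchanged.

Greedily cut the light tasks of level $e$, in the start order, into consecutive runs of total allotment at most $2^e/8$. All runs but the last have allotment at least $2^e/16$, so there are at most $129K$ runs. Do the same in the end order. Every non-empty intersection of a start run and an end run gets a parallel container. Its interval is the union of the intervals of its tasks. Its width is the least multiple of $2^e/N$ that is at least their total allotment and at least $K2^e/N$. This is an integer, since light tasks exist only if $2^e\ge N$. The container holds its tasks.

The \emph{excess} of a container is its width minus the total allotment of its tasks. The total excess at level $e$ is at most
\begin{equation}\label{eq:excess}
8KN\cdot\frac{2^e}{N^2}+(129K)^2\cdot\frac{K2^e}{N}\le\frac{2^e}{4}.
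\end{equation}
Suppose that a light task is not running at time $t$ although its container covers $t$. Then its start run (if $t\le t_0$) or its end run (if $t>t_0$) contains both running and non-running tasks. By the prefix property, each level has at most one such run. The load of the containers of level $e$ thus exceeds the load of their tasks by at most $2^e/4+2^e/8$, and both vanish outside $Z_e$. Summing over the levels with $2^e\le\sigma(t)$, we have added load at most $3\sigma(t)/4$.

Let $e_c$ be the level of a container $c$. By construction, $P_c\ge2^{e_c}/N$ and $P_c$ is a multiple of $2^{e_c-2\nu}$. By \eqref{eq:tasks} and \eqref{eq:excess}, every integer $e$ satisfies
\begin{equation}\label{eq:containers}
\sum_{c:\,e_c\le e}\min\{P_c,2^{e+1}\}\le8K2^e+2^{e-1}\le9K2^e.
\end{equation}

\emph{Step 3: nesting the containers.} Let $f_c$ be the least integer with $2^{f_c}>N^2P_c$. Then $f_c>e_c+\nu$. Extend $I_c$ to $I_c\cup Z_{f_c}$. The container still holds its tasks, and now
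\begin{equation}\label{eq:nested}
Z_{f_c}\subseteq I_c\subseteq Z_{e_c}.
\end{equation}
Nothing changes where $\sigma(t)=0$. If $2^f\le\sigma(t)<2^{f+1}$, a container that newly covers $t$ has $f_c\le f$. Hence $e_c<f-\nu$ and $P_c<2^{f-2\nu}$. By \eqref{eq:containers} with $e=f-\nu$, such containers have total width at most $9K2^f/N\le\sigma(t)/4$. Steps 2 and 3 together have therefore added no more load than Step 1 removed.

Associate with $c$ the range $[e_c-2\nu,f_c]$. If this range contains an integer $f$, then $e_c\le f+2\nu$ and $P_c\ge2^{f-1}/N^2$. By \eqref{eq:containers} with $e=f+2\nu$, at most $18KN^4$ ranges contain $f$. Greedy interval coloring thus partitions the containers into at most $18KN^4$ families, each with pairwise disjoint ranges.

Let $c$ and $c'$ be consecutive in a family, so that $f_c<e_{c'}-2\nu$. By \eqref{eq:nested}, $I_{c'}\subseteq Z_{e_{c'}}\subseteq Z_{f_c}\subseteq I_c$. Also, $2^{f_c}$ exceeds $P_c$ and divides $P_{c'}$. Each family is therefore a pyramid.
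\end{proof}

\subsection{Short Tasks}

Under a constant capacity, short tasks can be handled by linear grouping, following \citet{KR}.

\begin{lemma}\label{lem:box}
Suppose that tasks are scheduled with load at most an integer $P$ in an interval of length $\ell$, and that each has execution time at most $\ell/\Lambda$. After discarding at most a $16/K$ fraction of their value, the rest are held by a bounded number of containers placed in this interval with load at most $P$.
\end{lemma}
\begin{proof}
See \ref{app:box}.
\end{proof}

On a ramp, some tasks fit only near the end where the capacity is highest. We leave these tasks in place.

\begin{proposition}\label{prop:short}
Consider the short tasks in a ramp $(Z,g)$. After discarding at most a $23/K$ fraction of their value, the rest can be divided into
\begin{itemize}
\item[(i)] tasks held by a bounded number of containers placed in $Z$, and
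\item[(ii)] \emph{tight} tasks, which keep their intervals and are pairwise disjoint in time.
\end{itemize}
The containers and the tight tasks together have load at most $g$.
\end{proposition}
\begin{proof}
Let $g_0=\min g$. By \eqref{eq:sandwich}, the short tasks have load at most $g\le2g_0$, so we may assume $g_0>0$. Divide $Z$ into $K^2$ pieces of equal length $\ell$, numbered from the end where $g$ is highest. By the definition of $X'$, each short task lies in one piece and has execution time at most $\ell/\Lambda$.

Discard the tasks of the least valuable piece among the first $K$, say piece $i$. Also discard those of the $5K$ least valuable pieces among the other $K^2-K$. The fraction of value lost is at most $1/K+5/(K-1)\le7/K$.

Move the schedules of the surviving pieces with numbers above $i$, in order, to the pieces $i,\dots,K^2-5K-1$. Each moves to a strictly smaller number. Since $g$ is monotone, its load is at most the minimum of $g$ on its new piece. The last $5K$ pieces are now empty.

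In the pieces $1,\dots,i-1$, declare the tasks with $p_j>g_0$ tight. No two of them overlap, since $g\le2g_0$. The other tasks of these pieces have workload at most $2g_0(K-1)\ell$. We move them to $g_0$ processors in the last $5K$ pieces. First run those with $p_j>g_0/2$ one after another. Then start a waiting task whenever at least $g_0/2$ processors are idle. More than $g_0/2$ processors are busy until the last start, so this takes time at most $4(K-1)\ell+\ell\le5K\ell$.

Finally, apply Lemma~\ref{lem:box} to each moved piece and to the union of the last $5K$ pieces, with $P$ equal to the minimum of $g$ there.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:structure}}\label{sec:assembly}

Discard the medium tasks and the long tasks chosen in Lemma~\ref{lem:ramps}. Group the remaining long tasks by the first point of $X$ in their intervals, and apply Proposition~\ref{prop:long} to each group. Apply Proposition~\ref{prop:short} to each ramp, and regard each resulting container as a pyramid. We obtain a bounded number of pyramids and a set of tight tasks that are pairwise disjoint in time. Their total load is at most $F'+g\le m$.

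The widths in a pyramid have distinct leading binary positions, so a pyramid has at most $1+\log m$ containers. The endpoints of all containers thus divide $[0,\tau)$ into $\mathcal O_K(\log m)$ intervals, on each of which the pyramids have constant load. Only $\mathcal O_K(\log m)$ tight tasks are not contained in one of these intervals. Each of them gets a single filler on its own interval.

Now consider the tight tasks contained in one such interval. If there are at most $K^2$, each gets a single filler on its own interval. Otherwise, take the $K^2$ longest and discard the $K$ least valuable of these. Each of the other $K^2-K$ gets a single filler of its own length. All further tasks go into one serial filler, whose length is their total execution time plus that of the $K$ discarded tasks. Each of them takes at most a $1/K$ fraction of this length. Place these fillers consecutively from the earliest start of the tasks considered. They end no later than the latest end, and no other tight task runs in between.

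Give the fillers the widths required by Definition~\ref{def:layout}. These are at least the allotments of their tasks, since the pyramids and tight tasks had load at most $m$. We have a $C$-layout for a bounded $C$. The total loss is at most $(2+8+2+23+1)\OPT/K=36\,\OPT/K$. \qed

\section{The Algorithm $Fit$}\label{sec:algorithm}

Fix $C$ as in Proposition~\ref{prop:structure}. A \emph{pattern} specifies the types and widths of some containers and a linear order of their opening and closing events. Each container opens before it closes. After every event, the open containers must have total width at most $m$. A pattern contains no lengths.

The pattern of a layout lists the events by time. At equal times, closings precede openings. Within a pyramid, containers open in the order of the sequence and close in the reverse order.

\begin{lemma}\label{lem:patterns}
In time $m^{\mathcal O_K(1)}$, we can list patterns with $\mathcal O_K(\log m)$ containers each, including the pattern of every $C$-layout.
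\end{lemma}
\begin{proof}
The non-zero binary digits of the widths in a pyramid lie in disjoint, increasing blocks. The widths are thus determined by their sum, which is at most $m$, and by the set of their leading positions. This leaves at most $2m^2$ possibilities per pyramid.

Label each event with its pyramid or with the word ``filler'', with the type of its container, and with whether it opens or closes. The event order is then a word of length $\mathcal O_K(\log m)$ over a bounded alphabet. The word identifies the container of every event, because pyramids are nested and fillers are disjoint in time.

The containers covering any time $t$ are those open after the last event up to $t$. Conversely, by the rule for ties, the containers open after any event cover a common time. Hence the width of a filler is $m$ minus the largest total width of pyramid containers open together with it, which can be read from the word. We enumerate all these descriptions and keep those that define patterns.
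\end{proof}

\subsection{Algorithm Description}

Fix a pattern with containers $1,\dots,L$. For weights $w_j\ge0$, let
\[
\Phi_c(\ell,w)=\max\Bigl\{\sum\nolimits_jw_jx_j:\ \sum\nolimits_ja_{jc}(\ell)x_j\le1,\ 0\le x_j\le1\Bigr\},
\]
where $j$ ranges over the tasks with positive weight and finite size. This fractional knapsack problem is solved greedily by the ratio of weight to size. The support of the greedy solution has weight at least $\Phi_c(\ell,w)$ and total size at most $1+1/K$. If $c$ is single, it has at most one task. The function $\Phi_c$ is non-decreasing in $\ell$, and $\Phi_c(0,w)=0$.

\begin{lemma}\label{lem:least}
Given $c$, $w$ and $U\ge0$, we can find in polynomial time the least $\ell\ge0$ with $\Phi_c(\ell,w)\ge U$, or decide that no $\ell$ satisfies this inequality.
\end{lemma}
\begin{proof}
The admissible allotments change only when $\ell$ reaches a number $t_{j,p}$ or $Kt_{j,p}$. Consider the half-open ranges of $\ell$ delimited by these numbers. For single and parallel containers, $\Phi_c$ is constant on each range. For the other types, $a_{jc}(\ell)=\alpha_j/\ell$ on each range, with fixed $\alpha_j$. The condition then reads
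\[
\ell\ge\min\Bigl\{\sum\nolimits_j\alpha_jx_j:\ \sum\nolimits_jw_jx_j\ge U,\ 0\le x_j\le1\Bigr\},
\]
and this minimum is found greedily. We check the ranges in increasing order.
\end{proof}

Besides the pattern, $Fit$ receives an estimate $V$ of $\OPT$ and a \emph{hint}. A hint is an array of non-negative integers $b_{i,c}$, for $1\le i\le K^2$ and $1\le c\le L$, such that $\sum_cb_{i,c}\le2KL$ for each $i$. The number of hints is
\begin{equation}\label{eq:hints}
\binom{2KL+L}{L}^{K^2}\le2^{3K^3L}=m^{\mathcal O_K(1)}.
\end{equation}
$Fit$ is presented in Algorithm~\ref{alg:fit}. In round $i$, container $c$ takes the least length at which it can earn weight $b_{i,c}\Delta$, and it requests a set $\mathcal S_{i,c}$ of tasks. The counter $q_j$ rises with each request for $T_j$ and falls once per round.

\begin{algorithm}[t]
\DontPrintSemicolon
$\Delta\gets V/(KL)$;\quad $q_j\gets0$ for all $j$;\quad $\ell_c\gets0$ for all $c$\;
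\For{$i\gets1$ \KwTo $K^2$}{
  \For{$c\gets1$ \KwTo $L$}{
    $w_j\gets v_j(1-q_j/K)$ for all $j$\;
    $\ell\gets$ the least length with $\Phi_c(\ell,w)\ge b_{i,c}\Delta$; fail if there is none\;
    $\mathcal S_{i,c}\gets$ the support of the greedy solution for $\Phi_c(\ell,w)$\;
    $\ell_c\gets\max\{\ell_c,\ell\}$;\quad $q_j\gets q_j+1$ for all $j\in\mathcal S_{i,c}$\;
  }
  $q_j\gets\max\{q_j-1,0\}$ for all $j$\;
}
Place the containers with lengths $\ell_c$; fail if an event is later than $\tau$\;
Assign tasks by Lemma~\ref{lem:round} and execute them by Lemma~\ref{lem:run}\;
\caption{$Fit(\text{pattern},V,b)$}\label{alg:fit}
\end{algorithm}

To place the containers, $Fit$ goes through the events in order. It gives each the earliest time that is at least $0$, is at least the time of the previous event and, for the closing of $c$, is at least $\ell_c$ after the opening of $c$. By the definition of a pattern, the load is at most $m$. By induction, no other timing with these properties places any event earlier.

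\subsubsection{Example}

Take two single containers of widths $1$ and $2$, and two tasks of value $1$. Task $T_1$ takes one time unit on any number of processors. Task $T_2$ needs two processors and two time units. Holding both tasks requires the lengths $1$ and $2$. If we merely asked each container to earn value $1$, both would choose length $1$ and rely on $T_1$. In $Fit$, the request of the first container lowers the weight of $T_1$ to $1-1/K$. To earn weight $1$, the second container must then take length $2$ and request $T_2$.

\subsubsection{Algorithm Analysis}

\begin{lemma}\label{lem:round}
In any run that does not fail, we can assign tasks to containers in polynomial time so that Lemma~\ref{lem:run} applies to every container and the assigned value is at least
\[
\frac{1-4/K}{K^2}\sum_{i,c}v(\mathcal S_{i,c}).
\]
\end{lemma}
\begin{proof}
A task is requested only when its weight is positive, so $q_j\le K$ at all times. Since $q_j$ is decreased at most $K^2$ times, $T_j$ is requested at most $K^2+K$ times. Let
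\[
y_{jc}=\frac{1-4/K}{K^2}\,\bigl|\{i:j\in\mathcal S_{i,c}\}\bigr|.
\]
Sizes do not increase with the length, and $(1-4/K)(1+1/K)\le1-3/K$. Therefore $\sum_cy_{jc}\le1$ for each task, and
\[
\sum_{j:\,y_{jc}>0}a_{jc}(\ell_c)y_{jc}\le1-3/K\qquad\text{for each container }c.
\]

For each $c$, sort the tasks with $y_{jc}>0$ by non-increasing size. Pour the amounts $y_{jc}$ in this order into slots of capacity one, splitting an amount when a slot becomes full. This gives a fractional matching of tasks to slots with value $\sum_{j,c}v_jy_{jc}$. A maximum-value matching in its bipartite support graph has at least this value.

A single container has at most one slot. In any other container, the task matched to the first slot has size at most $1/K$. A task matched to a later slot is no larger than the average size in the preceding slot, which is full. The total size is thus at most $1/K+1-3/K=1-2/K$.
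\end{proof}

The next proposition shows that a suitable hint can replace all knowledge of the lengths.

\begin{proposition}\label{prop:hint}
Suppose that the containers of a layout have lengths $\ell_c^*$ and hold disjoint sets $\mathcal S_c^*$ of total value $V^*\le\OPT$. Run $Fit$ with the pattern of this layout and with $V\le\OPT\le2V$. For some hint, the run does not fail and
\[
\frac1{K^2}\sum_{i,c}v(\mathcal S_{i,c})\ge V^*-\frac{2\,\OPT}{K}.
\]
\end{proposition}
\begin{proof}
We define the hint along the run. At step $(i,c)$, with the current weights $w$, let
\[
b_{i,c}=\Bigl\lfloor\frac1\Delta\sum\nolimits_{j\in\mathcal S_c^*}w_j\Bigr\rfloor.
\]
Since $0\le w_j\le v_j$, we have $\sum_cb_{i,c}\le V^*/\Delta\le2KL$, so this is a hint. The set $\mathcal S_c^*$ shows that $\Phi_c(\ell_c^*,w)\ge b_{i,c}\Delta$. Hence every step finds a length, and $\ell_c\le\ell_c^*$ throughout. The event times of the layout satisfy all conditions of the placement step, so that step does not fail either.

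Fix a round $i$. Let $q_j$, $q_j^+$ and $q_j'$ be the counter of $T_j$ at the start of the round, just before the decrement, and after it. Let $\Psi=\sum_jv_j\binom{q_j}{2}$, and define $\Psi^+$ and $\Psi'$ in the same way. Let $R=\sum_cv(\mathcal S_{i,c})$ and $\mathcal S^*=\bigcup_c\mathcal S_c^*$.

The requests for $T_j$ in this round occur at the counter values $q_j,\dots,q_j^+-1$. The total weight of all requests is therefore exactly $R-(\Psi^+-\Psi)/K$. On the other hand, container $c$ requests weight at least $b_{i,c}\Delta$, and $w_j\ge v_j(1-q_j^+/K)$ throughout the round. Hence
\begin{equation}\label{eq:round}
R-\frac{\Psi^+-\Psi}{K}\ge\sum_{j\in\mathcal S^*}v_j\Bigl(1-\frac{q_j^+}{K}\Bigr)-L\Delta.
\end{equation}
The decrement lowers $\binom{q_j^+}{2}$ by $\max\{q_j^+-1,0\}$, so
\begin{equation}\label{eq:drop}
\Psi^+-\Psi'\ge\sum_{j\in\mathcal S^*}v_j(q_j^+-1).
\end{equation}
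Adding $1/K$ times \eqref{eq:drop} to \eqref{eq:round} gives
\[
R\ge V^*-\frac{V^*+V}{K}+\frac{\Psi'-\Psi}{K}.
\]
The potential starts at zero and is never negative. Summing over the $K^2$ rounds proves the claim.
\end{proof}

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1)$, there is a deterministic $(1-\epsilon)$-approximation algorithm for maximizing the throughput of moldable tasks with a common deadline, arbitrary values and arbitrary tables of execution times. Its complexity is $m^{\mathcal O_\epsilon(1)}|I|^{\mathcal O(1)}$.
\end{theorem}
\begin{proof}
Let $K$ be the least power of two with $K\ge42/\epsilon$. Let $v_{\max}=\max_jv_j$, so that $v_{\max}\le\OPT\le nv_{\max}$. Run $Fit$ for every pattern from Lemma~\ref{lem:patterns}, every $V=2^sv_{\max}$ with integer $0\le s\le\log n$, and every hint. Return the best schedule.

Every run that does not fail gives a feasible schedule. By Propositions~\ref{prop:structure} and~\ref{prop:hint} and Lemma~\ref{lem:round}, one run has throughput at least
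\[
\Bigl(1-\frac4K\Bigr)\Bigl(1-\frac{38}K\Bigr)\OPT\ge(1-\epsilon)\OPT.
\]
By Lemma~\ref{lem:patterns} and \eqref{eq:hints}, there are $m^{\mathcal O_K(1)}(1+\log n)$ runs. Each makes $K^2L$ calls to Lemma~\ref{lem:least} and computes one matching. Every weight is $v_j$ times a multiple of $1/K$ in $[0,1]$, so all numbers have polynomial length.
\end{proof}

\subsection{Application to Several Time Windows}

Suppose now that $T_j$ must run within its own window in $[0,\tau)$, given by a release time and a deadline.

\begin{theorem}\label{thm:windows}
If there are at most $h$ distinct release times and deadlines, there is a $(1-\epsilon)$-approximation algorithm with a complexity of $m^{\mathcal O_{\epsilon,h}(1)}|I|^{\mathcal O(1)}$.
\end{theorem}
\begin{proof}
Remove the tasks that cannot run within their windows, and let bounded quantities depend on $h$ as well. Add all release times and deadlines to $X_0$ in Lemma~\ref{lem:medium}. In Section~\ref{sec:assembly}, group the long tasks also by their windows, and use the points of $X_0$ as additional dividing points when forming fillers.

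The pyramids of a group have no more load than the group, so they stay within its window. Every other container lies between two consecutive points of $X_0$, as did its tasks in the optimal schedule. Each container thus has a \emph{label}: an interval with endpoints in $X_0$ that contains $I_c$ and lies in the windows of all its tasks.

Include the labels in the pattern, which only enlarges the alphabet in Lemma~\ref{lem:patterns}. Set $a_{jc}=\infty$ unless the window of $T_j$ contains the label of $c$. In the placement step, open no container before its label starts, and fail if one closes after its label ends. The earliest timing succeeds whenever some timing does. The rest of the analysis is unchanged.
\end{proof}

\section{The Dependence on the Number of Processors}\label{sec:logm}

We return to a common deadline and ask what is possible in time polynomial in $\log m$.

\subsection{Monotonic Tasks}

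\begin{theorem}\label{thm:oracle}
Consider monotonic tasks in the oracle setting, and let $\kappa=\max_j\gamma(j,\tau)$.
\begin{itemize}
\item[(i)] For fixed $\epsilon\in(0,1)$, the ratio $(1-\epsilon)(1-\frac{\kappa-1}{m})$ is achievable in time polynomial in $n$, $\log m$ and the length of the numbers.
\item[(ii)] Let $r\ge4$ be an integer. A deterministic algorithm with a ratio above $1-1/r$ on all instances with $\kappa\le m/r+1$ needs $\Omega(\sqrt{m/r})$ queries, for infinitely many $m$. This holds even for $r$ tasks of unit value that are $(\delta_j,k_j)$-monotonic.
\end{itemize}
\end{theorem}
\begin{proof}
For (i), if $m\le n/\epsilon$, query all execution times and apply Theorem~\ref{thm:main}. Otherwise, we start all accepted tasks at time zero, as \citet{JL} do for the makespan when $m$ is large.

Find each $\gamma_j=\gamma(j,\tau)$ by binary search. By monotonicity, a task that meets the deadline has workload above $(\gamma_j-1)\tau$. The tasks of an optimal schedule therefore satisfy $\sum_j\gamma_j<m+n$. Thus $\OPT$ is at most the optimum of the fractional knapsack problem with sizes $\gamma_j$ and capacity $m+n$.

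Sort the tasks by non-increasing $v_j/\gamma_j$ and accept the longest prefix with $\sum_j\gamma_j\le m$. If some task is rejected, the prefix uses at least $m-\kappa+1$ processors. Its value is then at least
\[
\frac{m-\kappa+1}{m+n}\,\OPT\ge(1-\epsilon)\Bigl(1-\frac{\kappa-1}{m}\Bigr)\OPT.
\]
Part (ii) is proved in \ref{app:oracle}.
\end{proof}

On the instances in (ii), part (i) gives the ratio $(1-\epsilon)(1-1/r)$, so the two bounds match.

\subsection{Tasks without Monotonicity}

The next bound uses no oracle. It encodes truth values in the staircase mentioned in Section~\ref{sec:overview}.

\begin{theorem}\label{thm:apx}
Suppose that $m$ is written in binary and that only the permitted allotments and their execution times are listed. For every $\epsilon>0$, it is NP-hard to achieve the ratio $7/8+\epsilon$, even with unit values and three permitted allotments per task.
\end{theorem}
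\begin{proof}
\citet{Hastad} proves that it is NP-hard to approximate the maximum number of satisfiable clauses within $7/8+\epsilon$ when each clause has exactly three literals. Take such a formula with $n$ clauses and variables $x_1,\dots,x_N$. Let $B=n+1$ and $m=\tau=B^{N+1}$. Each clause becomes a task with one option per literal:
\[
x_i:\ (p,t)=(B^i,\ \tau-B^i+1),\qquad\neg x_i:\ (p,t)=(m-B^i+1,\ B^i).
\]
The options for $x_i$ and $\neg x_i$ together need $m+1$ processors and $\tau+1$ time units. They can neither overlap nor be disjoint in time. The options used by a schedule are therefore consistent, and they satisfy the clauses of all accepted tasks.

Conversely, take a truth assignment and choose a true literal in each satisfied clause. Run the tasks with literal $x_i$ in $[B^i-1,\tau)$. All tasks with positive literals together use at most $nB^N\le m$ processors. Run the tasks with negative literals one after another from time zero, by increasing $i$. A task with literal $\neg x_i$ ends by time $nB^i\le B^{i+1}-1$. Since $x_i$ is false, it overlaps only tasks with literals $x_{i'}$ for $i'<i$. These use at most $nB^{i-1}\le B^i-1$ processors, so the schedule is feasible. Hence $\OPT$ equals the maximum number of satisfiable clauses.
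\end{proof}

\section{Conclusions}\label{sec:conclusion}

When execution times are given as tables, throughput maximization for moldable tasks with a common deadline has a PTAS. No speedup model, parallelism bound or extra resource is needed, and the same holds for a fixed number of time windows. The picture changes if the running time must be polynomial in $\log m$. For monotonic tasks in the oracle setting with $\kappa\le m/r+1$ and integer $r\ge4$, the approximation threshold for deterministic algorithms is then exactly $1-1/r$.

Our results do not cover arbitrarily many deadlines. They also do not decide whether rigid tasks admit a PTAS when $m$ is written in binary, or whether the exponent of $m$ in Theorem~\ref{thm:main} can be made independent of $\epsilon$.

\appendix

\section{Proof of Lemma~\ref{lem:box}}\label{app:box}

Scale time so that $\ell=1$, and divide the interval into $K/8$ equal parts. Each task intersects at most two parts. Hence the tasks intersecting some part have at most a $16/K$ fraction of the value. Discard them and close the gap. The schedule now has length $1-8/K$.

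Call a task \emph{wide} if $p_j>P/K^2$, and \emph{narrow} otherwise. Fewer than $K^2$ wide tasks run at any time, so their total execution time is below $K^2$. Lay them end to end on an auxiliary line, starting at zero, by non-increasing allotment. For $1\le i\le K^3$, call $[(i-1)/K,i/K)$ \emph{portion} $i$. If a task intersects portion $i$, let $P_i$ be the least allotment of such a task. Put $P_0=P$.

For $i\ge0$, let \emph{class} $i$ consist of the wide tasks that begin in portion $i+1$. Their allotments are at most $P_i$. All but the last of them have total execution time below $1/K$. If class $i\ge1$ is non-empty, portion $i$ is completely covered by tasks.

Identify the execution interval of each wide task with its segment on the auxiliary line. At each time, the running wide tasks then determine a multiset $z$ of portions, and $\sum_{i\in z}P_i$ is at most their load. There are at most $B=(K^3+1)^{K^2}$ such multisets, including the empty one. Let $x_z$ be the total time during which $z$ occurs, so that $\sum_zx_z=1-8/K$. Let $\xi=1/(KB)$. Every task has execution time at most $1/\Lambda=\xi/K$.

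For each $z$ with $x_z>0$, reserve a time slab of length $x_z+\xi$. In it, place a serial container of width $P_i$ for each occurrence of $i$ in $z$, to be used by class $i$. If at least $P/K$ processors remain, place an area container on them. Add two slabs of length $2/K$, each with one container of width $P$. The first is a serial container for class $0$, and the second is an area container. The slabs have total length at most $1-8/K+1/K+4/K\le1$, and the number of containers is bounded. Every wide task is admissible in the containers of its class. Every narrow task is admissible in every area container.

The \emph{nominal capacity} of a serial container is its length minus $\xi$. That of an area container is its width times the same difference. Add each task to any of its containers whose content is still below the nominal capacity, where content means execution time or workload, respectively. The extra length $\xi$ absorbs the last task added, so every container holds its tasks. It remains to check that a container is always available.

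The containers of a non-empty class $i\ge1$ have total nominal capacity $1/K$, the length of portion $i$. The container of class $0$ has at least this much. If we add the tasks of a class in their order on the line, less than $1/K$ has been assigned before each step.

The narrow tasks have workload at most $\sum_zx_z(P-\sum_{i\in z}P_i)$. Each slab with an area container contributes exactly the nominal capacity of that container to this sum. The other slabs contribute at most $P/K$ in total, and the additional area container has nominal capacity at least $P/K$. So all narrow tasks are assigned as well. \qed

\section{Proof of Theorem~\ref{thm:oracle}(ii)}\label{app:oracle}

\emph{The instances.} Let $h\ge81$ be odd, and put
\[
s=\lfloor\sqrt h/3\rfloor,\qquad\tau=1,\qquad m=2h+(r-4)\frac{h+1}{2}.
\]
There are $r$ tasks of unit value. We may assume that no schedule gives a task more processors than its parallelism bound. Of the tasks, $r-4$ have constant workload $(h+1)/2$ and parallelism bound $(h+1)/2$. If they are accepted, they run throughout $[0,1)$ and leave $2h$ processors.

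Two further tasks have \emph{type A}: constant workload $h/2$ and parallelism bound $h+s$. The last two have \emph{type B} and parallelism bound $h-1$. Their workload on $h-x$ processors is
\[
D(h-x)=\frac h2-\frac{x^2}{h+x}+\zeta_x\qquad(1\le x\le s),
\]
and $D(p)=D(h-s)$ for $p<h-s$. In the instance $\mathcal I_0$, every $\zeta_x$ equals $1/(2h)$. For $1\le x<s$, the instance $\mathcal I_x$ differs from $\mathcal I_0$ only in that $\zeta_x=0$.

We check that the tasks of type B are $(h-s,h-1)$-monotonic. For $1\le x<s$,
\[
\frac{(x+1)^2}{h+x+1}-\frac{x^2}{h+x}=\frac{(2x+1)h+x^2+x}{(h+x)(h+x+1)}\ge\frac{3}{4h}>\frac1{2h},
\]
so $D$ strictly increases on $[h-s,h-1]$. All its values lie in $[h/2-1/9,h/2]$. Hence $p\,(D(p+1)-D(p))\le h/9<D(p)$, which means that the execution time strictly decreases. Every task has $\gamma(j,1)=(h+1)/2$, so $\kappa=(m+2)/r\le m/r+1$.

Write $t_A(p)$ and $t_B(p)$ for the execution times. We always have $t_A>1/3$ and $t_B>1/2$. Since $(h-x)(h+2x)=h^2+hx-2x^2$, we also have
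\begin{equation}\label{eq:needle}
t_A(h+x)+t_B(h-x)=1+\frac{\zeta_x}{h-x}\qquad(1\le x\le s).
\end{equation}

\emph{All tasks fit in $\mathcal I_x$ for $1\le x<s$.} Let $a=t_A(h+x)<1/2$. Run the tasks of type A on $h+x$ processors in $[0,a)$ and $[1-a,1)$. Run those of type B on $h-x$ processors in $[0,1-a)$ and $[a,1)$. These lengths are correct by \eqref{eq:needle}, and the four tasks have load at most $2h$.

\emph{Not all tasks fit in $\mathcal I_0$.} Suppose that the four tasks of types A and B are scheduled on $2h$ processors. Their workload is at least $2h-2/9$, so the total idle processor time is at most $2/9$. We use the fact that pairwise overlapping intervals have a common point.

No task overlaps all three others. If one did, with allotment $p$, the others would never use more than $2h-p$ processors together. Their workload is at least $3h/2-2/9$. This gives $p\le h/2+2/9<(h+1)/2$, so the task would miss the deadline.

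No three tasks are pairwise disjoint in time, since all execution times exceed $1/3$. Each task is therefore exactly one of the following: \emph{early}, if it precedes another task, or \emph{late}, if it follows another task. Move the early tasks to start at $0$ and the late tasks to end at $1$. Disjoint pairs stay disjoint, so the schedule stays feasible.

Exactly the early tasks run during $[0,1/3)$. Since the idle processor time is below $1/3$, they use exactly $2h$ processors. The same holds for the late tasks. Neither one task nor two tasks of type B can use $2h$ processors. So there is one early and one late task of each type. For some $x,y\in\{1,\dots,s\}$, the early allotments are $h+x$ and $h-x$, and the late allotments are $h+y$ and $h-y$.

The two tasks of type B overlap, since $t_B>1/2$. The early task of type B thus precedes the late task of type A, which gives $t_B(h-x)+t_A(h+y)\le1$. By \eqref{eq:needle} and $\zeta_x>0$, we get $t_A(h+y)<t_A(h+x)$, so $y>x$. The symmetric argument for the late task of type B gives $x>y$, a contradiction.

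\emph{The number of queries.} Suppose that a deterministic algorithm makes fewer than $s-1$ queries on $\mathcal I_0$. For some $1\le x<s$, it queries neither task of type B at $p=h-x$. It then behaves identically on $\mathcal I_0$ and $\mathcal I_x$. It accepts at most $r-1$ tasks, although the optimum of $\mathcal I_x$ is $r$. Since $s=\Omega(\sqrt{m/r})$, the claim follows. \qed

\end{document}
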